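# A complete spectral expansion for the second variation with piecewise analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compact quadratic forms that occur in the second variation of optimal control problems, assuming piecewise analytic coefficients. We prove that the number of eigenvalues larger than $1/s$ is, up to a bounded error, a finite combination of functions $s^\alpha$ and $s^\alpha\log s$ with rational exponents. No non-degeneracy is required. When the $j$-capacity is positive, this determines the $n$-th eigenvalue up to $O(n^{-j-1})$. The best general remainder for the one-term formula turns out to be $O(n^{-j-1/(j+1)})$, which corrects exponents stated earlier. The counting result extends to the negative spectrum of the full second variation, for piecewise analytic data satisfying the weak Legendre condition.

**Keywords:** second variation, Weyl law, turning points, rotation number, subanalytic functions.

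## Introduction

This paper is concerned with the eigenvalues of the quadratic form
$$Q(v)=\int_0^1\!\!\int_0^t\langle Z_tv(t),JZ_\tau v(\tau)\rangle\,d\tau\,dt,\qquad J=\begin{pmatrix}0&-I_d\\ I_d&0\end{pmatrix},\tag{1}$$
on $L^2([0,1],\mathbb R^k)$, where $Z_t$ is a real $2d\times k$ matrix, piecewise analytic in $t$. Up to sign, $Q$ is the compact part of the second variation of an optimal control problem. Along a totally singular extremal it is the whole second variation.

Agrachev [1, Theorem 1] found the leading term $\xi/(\pi n)$ of the eigenvalues when $Z_t^*JZ_t\not\equiv0$. He stated the remainder $O(n^{-5/3})$ and suggested that it might be $O(n^{-2})$. Baranzini [5, Theorem 1] covered the degenerate cases. He obtained the leading term $\xi/(\pi n)^j$, where the integer $j$ and the *$j$-capacity* $\xi$ are read from the derivatives of $Z_t$, and he stated the remainder $O(n^{-j-1/2})$. Leading terms of this type also appear in the general theory of Birman and Solomyak [6]. We know of no published refinement of [5].

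Our main result, Theorem 1, continues the expansion as far as it is independent of the boundary conditions. The counting function equals a finite sum of rational powers and logarithms, plus $O(1)$. The coefficient matrices may have kernels, zeros and eigenvalue crossings of any order.

Theorem 2 shows that the intermediate terms do occur. In particular, the remainder of [5] is optimal for $j=1$ and fails in general for $j\ge2$. The remainders $O(n^{-5/3})$ and $O(n^{-2})$ also fail in general. The leading terms of [1] and [5] are unaffected.

Section 1 contains the statements. Theorem 1 is proved in Section 2. We express the counting function as the rotation number of a Hamiltonian system with large parameter $s$. We then cut $[0,1]$ into a bounded number of intervals depending on $s$. Each of them is either very short or carries a subanalytic frame, adapted to the invariant form, in which the system is diagonal up to a uniformly integrable error.

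Several tools are borrowed.

- Counting eigenvalues by unitary phases is classical [4, Chapter 10].
- Newton polygons at turning points go back to Iwano and Sibuya [10]. We use them in the language of valued differential fields and Gauss norms [3, 12].
- Working at one valuation at a time and concluding by compactness follows a scheme used by Kedlaya for formal connections [13].
- We also use the pivoting rule of Bunch and Parlett [7] and the integration procedure of Lion and Rolin [15].

Theorem 2 is proved in Section 3. Section 4 treats the full second variation under the weak Legendre condition.

## 1. Overview of the main results

*Piecewise analytic* means that $[0,1]$ is divided into finitely many pieces, on each of which the function extends analytically to a neighbourhood of the closed piece.

The eigenvalues of $Q$ are those of the self-adjoint operator $T$ with kernel $\frac12\operatorname{sgn}(t-\tau)Z_t^*JZ_\tau$. We list them with multiplicity as $\lambda_1\ge\lambda_2\ge\dots>0$ and $\lambda_{-1}\le\lambda_{-2}\le\dots<0$, and set
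$$N_\pm(s)=\#\{n\ge1:|\lambda_{\pm n}|>1/s\}.$$
Thus $N_\pm(s)$ is the negative index of $\|v\|^2\mp sQ(v)$. Restricting $Q$ to a closed subspace of codimension $m$ changes it by at most $m$. All the asymptotic formulas below therefore hold on any closed subspace of finite codimension.

**Definition 1.** A *power-log sum* is a finite sum $\sum_\alpha(a_\alpha+b_\alpha\log s)s^\alpha$ with real coefficients and rational exponents $\alpha\ge0$.

For $m\ge1$ put
$$A_{2m-1}(t)=(Z_t^{(m-1)})^*JZ_t^{(m-1)},\qquad A_{2m}(t)=(Z_t^{(m-1)})^*JZ_t^{(m)}.$$
These are the matrices of [5], indexed as in the decomposition of [5, Lemma 1].

Suppose that $A_1,\dots,A_{j-1}$ vanish identically. Repeated differentiation shows that $(Z^{(a)})^*JZ^{(b)}\equiv0$ for $a+b<j-1$, and that for $a+b=j-1$ these products equal $\pm A_j$, with sign alternating in $a$. So $A_j$ is symmetric for even $j$ and skew-symmetric for odd $j$. Define the Hermitian matrix $\mathsf a=A_j$ in the first case and $\mathsf a=-iA_j$ in the second. For $t,\tau$ in the same piece, Taylor's formula gives
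$$Z_t^*JZ_\tau=\frac{(t-\tau)^{j-1}}{(j-1)!}\,i^j\mathsf a(t)+O(|t-\tau|^j).\tag{2}$$

Let $\mu_t^+$ (resp. $\mu_t^-$) be the sum of $|a|^{1/j}$ over the positive (resp. negative) eigenvalues $a$ of $\mathsf a(t)$. The $j$-capacities are
$$\xi_\pm=\Big(\int_0^1\mu_t^\pm\,dt\Big)^j.$$
They coincide when $j$ is odd.

**Theorem 1.** *Let $Z_t$ be piecewise analytic. If all the $A_j$ vanish identically, $Q$ has finite rank. Otherwise let $j$ be the first index with $A_j\not\equiv0$. There are a finite set $E\subset\mathbb Q\cap[0,\frac1{j+1})$ and real numbers $c_\pm,a^\pm_\alpha,b^\pm_\alpha$ such that, as $s\to+\infty$,*
$$N_\pm(s)=\frac{(\xi_\pm s)^{1/j}}{\pi}+c_\pm s^{1/(j+1)}+\sum_{\alpha\in E}(a^\pm_\alpha+b^\pm_\alpha\log s)s^\alpha+O(1).\tag{3}$$
*For each sign with $\xi_\pm>0$ there are a finite set $E'\subset\mathbb Q\cap[\frac1{j+1},1]$ and real polynomials $\Pi_\beta$, with $\Pi_{1/(j+1)}$ constant, such that*
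$$|\lambda_{\pm n}|=\frac{\xi_\pm}{(\pi n)^j}\Big(1+\sum_{\beta\in E'}\frac{\Pi_\beta(\log n)}{n^\beta}\Big)+O(n^{-j-1}).\tag{4}$$

**Remark 1.** The remainder in (3) is optimal because $N_\pm$ is integer valued. The one in (4) is optimal among formulas valid on all subspaces of finite codimension: removing one eigenvector shifts $n$ by one, and $\lambda_n-\lambda_{n+1}$ is not $o(n^{-j-1})$. The lower exponents and coefficients depend on $Z$, and we do not give a closed formula for them in general.

**Theorem 2.** *Each of the following behaviours is realized by a polynomial matrix $Z_t$.*

1. *For any $j\ge1$: the first nonzero matrix is $A_j$, $\xi_+=1$, and $N_+(s)=\frac1\pi(s^{1/j}+s^{1/(j+1)})+O(1)$. Hence*
$$\lambda_n=(\pi n)^{-j}+(j+o(1))(\pi n)^{-j-\frac1{j+1}}.$$
2. *For any rational $\alpha\in(0,\frac12)$: $N_+(s)=c_1s+c_2s^\alpha+O(1)$ for some $c_1,c_2>0$.*
3. *$N_+(s)=\frac s\pi+\frac1{2\pi}\log s+O(1)$.*
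4. *$N_+(s)=(\frac1{12\pi}+o(1))s^{1/4}\log s$.*
5. *$N_+(s)=\frac1{4\pi}\log s+O(1)$.*

**Remark 2.** In the terminology of [5], Theorem 1 and item 1 say that the exact general order of the remainder of the $j$-capacity is $\nu=1/(j+1)$.

## 2. Proof of Theorem 1

Replacing $Z$ by $\operatorname{diag}(I_d,-I_d)Z$ changes the signs of $Q$ and $\mathsf a$, so it suffices to study $N_+$. Proposition 1 identifies the principal term. The remaining subsections lead to Proposition 3, which gives the existence of the expansion. Hermitian products are linear in the first argument, and $^*$ denotes the conjugate transpose.

### 2.1 The principal term

As in [1, 5], we freeze the coefficients on short intervals.

**Proposition 1.** *If $A_1,\dots,A_{j-1}$ vanish identically, then $N_+(s)=\frac1\pi(\xi_+s)^{1/j}+O(s^{1/(j+1)})$.*

*Proof.* We complexify, taking the real part in (1). By Rellich's theorem [11, Chapter II], $\mathsf a(t)$ is diagonalized on each piece by an analytic unitary matrix $U_t$. Replacing $Z$ by $ZU$, we may assume that $\mathsf a$ is diagonal in (2).

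Cut the pieces into $O(s^{1/(j+1)})$ intervals $\Delta=[t_0,t_0+h]$ with $sh^{j+1}\le1$. On each of them put $v_0=v$ and $v_l(t)=\int_{t_0}^tv_{l-1}$, and impose
$$\int_\Delta Zv\,dt=0,\qquad v_l(t_0+h)=0\quad(1\le l\le j+1).$$
This is a bounded number of conditions per interval, and it splits $Q$ into a direct sum of forms $Q_\Delta$. It is enough to show that $Q_\Delta$ has $\frac1\pi s^{1/j}\int_\Delta\mu_t^+dt+O(1)$ eigenvalues above $1/s$, uniformly in $\Delta$.

Let $p=\lceil j/2\rceil$ and $q=\lfloor j/2\rfloor$. By (2) and $j$ integrations by parts,
$$\int_{t_0}^tZ_t^*JZ_\tau v(\tau)\,d\tau=i^j\mathsf a(t)v_j(t)+\int_{t_0}^tW(t,\tau)v_j(\tau)\,d\tau,$$
where $W$ is analytic and depends only on the piece. The $p$-th derivative of this function is $i^j\mathsf av_q$ plus a term of norm $O(\|v_{q+1}\|)$. Therefore
$$Q_\Delta(v)=(-1)^p\operatorname{Re}\langle i^j\mathsf av_q,v_p\rangle+O(\|v_p\|\|v_{q+1}\|).$$
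Freeze $\mathsf a$ at $t_0$ and use $\|v_{l+1}\|\le h\|v_l\|$, noting that $p$ is $q$ or $q+1$. Expanding in Fourier series on $\Delta$, with frequencies $\omega\in\frac{2\pi}h\mathbb Z\setminus\{0\}$, we get
$$\Big|Q_\Delta(v)-\sum_\omega\omega^{-j}\langle\mathsf a(t_0)\hat v(\omega),\hat v(\omega)\rangle\Big|\le Ch\sum_{l=1}^k\|v^l_p\|\|v^l_q\|,$$
where $v^l$ are the components of $v$.

Fix a component, let $a$ be the corresponding entry of $\mathsf a(t_0)$, and put
$$\kappa^j=s(|a|+2Ch),\qquad b=sa\kappa^{-j},\qquad\varepsilon=sCh\kappa^{-j},\qquad x=\omega/\kappa.$$
Then $|b|=1-2\varepsilon$. For this component,
$$\|v_p\|\|v_q\|\le\tfrac12\sum_\omega|\omega|^{-j}(|x|+|x|^{-1})|\hat v(\omega)|^2.$$
So $sQ_\Delta$ lies between the direct sums, over the components, of the Fourier multipliers
$$m_\pm(x)=bx^{-j}\pm\tfrac\varepsilon2|x|^{-j}(|x|+|x|^{-1}).$$

For $|x|\ge1$ we have $m_\pm\le1$. For $6\varepsilon<|x|<1-6\varepsilon$ both multipliers have the sign of $ax^{-j}$, and
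$$|m_\pm|\ge|x|^{-j-1}(|x|-3\varepsilon)>1.$$
The number of frequencies with $m_\pm>1$ is thus
$$\frac{h\kappa}{2\pi}\operatorname{meas}\{|x|<1:ax^{-j}>0\}+O(1+h\kappa\varepsilon).$$
Both $h\kappa\varepsilon$ and $h\kappa-h(s|a|)^{1/j}$ are $O(h(sh)^{1/j})=O(1)$. Summing over the components gives $\frac h\pi s^{1/j}\mu^+_{t_0}+O(1)$; for odd $j$ we use that the spectrum of $\mathsf a$ is symmetric. Finally, $\mu^+$ is $\frac1j$-Hölder on each piece, so replacing $h\mu_{t_0}^+$ by $\int_\Delta\mu_t^+dt$ costs $O(1)$. ∎

### 2.2 Rotation numbers

The facts in this subsection are classical. We include proofs to fix the normalizations.

Let $S=S^*=S^{-1}$ be a matrix of size at most $2d$, and let $U(S)=\{\Phi:\Phi^*S\Phi=S\}$. Split vectors as $x=(x_1,x_2)$ along the eigenspaces of $S$ for $1$ and $-1$, and split matrices into blocks accordingly. For $\Phi\in U(S)$, the relations $\Phi^*S\Phi=\Phi S\Phi^*=S$ show that the diagonal blocks are invertible. They also show that $\Phi_{aa}^{-1}\Phi_{ab}$ and $\Phi_{ba}\Phi_{aa}^{-1}$ have norm less than $1$ for $a\ne b$. Put
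$$\chi(\Phi)=\det\Phi_{11}/\det\Phi_{22}.$$

The *rotation number* $\rho(\Phi)$ of a path in $U(S)$ is the increment of $\arg\chi$ along it. For a bounded measurable Hermitian matrix $\mathcal H(t)$ on a compact interval $\Delta$, let $\rho(\mathcal H,\Delta)$ be the rotation number of the fundamental solution of $x'=iS\mathcal Hx$. It is additive under direct sums.

**Lemma 1.**

1. *For any two paths, $|\rho(\Phi\Psi)-\rho(\Phi)-\rho(\Psi)|\le2\pi d$. In particular, $\rho(\mathcal H,\cdot)$ is additive on two adjacent intervals up to $2\pi d$.*
2. *If $\mathcal H_0\le\mathcal H_1$, then $\rho(\mathcal H_0,\Delta)\le\rho(\mathcal H_1,\Delta)$. In particular, $|\rho(\mathcal H,\Delta)|\le2d|\Delta|\sup\|\mathcal H\|$.*
3. *Let $Z$ be bounded and measurable, and let $S=-iJ$. The number of eigenvalues of (1) larger than $1$ differs from $\frac1{2\pi}\rho(J^*ZZ^*J,[0,1])$ by at most $2d$.*

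*Proof.* We have $(\Phi\Psi)_{aa}=\Phi_{aa}(I+C_a)\Psi_{aa}$ with $\|C_a\|<1$. The eigenvalues of $I+C_a$ stay in the right half-plane, which proves item 1.

If $y=\Phi x$, then $|x_1|^2+|y_2|^2=|y_1|^2+|x_2|^2$. So the map $W:(x_1,y_2)\mapsto(y_1,x_2)$ is unitary, and a Schur complement gives $\det W=\chi(\Phi)$.

Let $\mathcal H_\sigma=\mathcal H_0+\sigma(\mathcal H_1-\mathcal H_0)$, and let $W_\sigma$ correspond to the fundamental solution at the end of $\Delta=[t_0,t_1]$. Let $x$ be the solution with prescribed data $w=(x_1(t_0),x_2(t_1))$. Integrating the identity $\partial_t\langle S\partial_\sigma x,x\rangle=i\langle(\mathcal H_1-\mathcal H_0)x,x\rangle$ yields
$$-i\langle W_\sigma^*\partial_\sigma W_\sigma w,w\rangle=\int_\Delta\langle(\mathcal H_1-\mathcal H_0)x,x\rangle\,dt\ge0.$$
The arguments of the eigenvalues of the analytic unitary family $W_\sigma$ can thus be chosen analytic and nondecreasing. By homotopy, their total increment is $\rho(\mathcal H_1,\Delta)-\rho(\mathcal H_0,\Delta)$. This proves item 2, the bound following by comparison with multiples of $I$.

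For item 3, note that $Tv=Z^*Jx$, where $x'=Zv$ and $x(0)+x(1)=0$. Hence $x\mapsto\sigma Z^*Jx$ maps the antiperiodic solutions of $x'=\sigma ZZ^*Jx$ bijectively onto $\ker(I-\sigma T)$. This system has Hamiltonian $\sigma J^*ZZ^*J$, and antiperiodicity means $W_\sigma w=-w$. We are therefore counting the passages, for $0<\sigma<1$, of the $2d$ arguments through $\pi+2\pi\mathbb Z$. Each argument starts at $0$ and is constant or strictly increasing, so the claim follows. ∎

### 2.3 Germs of subanalytic functions

*Subanalytic* will mean globally subanalytic, that is, definable in the real field with restricted analytic functions. This class contains the piecewise analytic functions of $t\in[0,1]$. It is closed under semialgebraic operations, composition and differentiation. Let $\Omega=[0,1]\times[1,\infty)$, with coordinates $(t,s)$. We use three known facts.

**(S1) Cell decomposition** [9]. Given finitely many subanalytic sets and functions on $\Omega$, there are analytic subanalytic functions $0=\theta_0<\dots<\theta_M=1$ on some $(s_0,\infty)$ with the following property. Each *band* $\{s>s_0,\ \theta_a(s)<t<\theta_{a+1}(s)\}$ is contained in or disjoint from each given set, and the given functions are analytic on it.

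**(S2) Puiseux expansion** [9]. For large $s$, a subanalytic function of $s$ is a convergent Laurent series in some $s^{-1/p}$, with finitely many positive powers of $s$.

**(S3) Preparation** ([14, 16], as stated in [8, Theorem 2.4 and Lemma 2.6]). The bands can be chosen so that on each of them there is a subanalytic $\theta(s)$ with $y=|t-\theta(s)|>0$, for which every given real function has the form
$$f=c(s)\,y^r\,U\big(a(s),b_1(s)y^{1/p},b_2(s)y^{-1/p}\big).$$
Here $p\ge1$ and $rp$ are integers, and $c,b_1,b_2$ and the vector $a$ are subanalytic. The argument of $U$ is bounded, and $U$ is analytic and nowhere zero near the closure of its range. In particular, $|f|$ is comparable to $|c|y^r$, and $|\partial_tf|\le C|f|/y$.

Let $\mathfrak p$ be an ultrafilter in the Boolean algebra of subanalytic subsets of $\Omega$, containing all the sets $\{s>s_0\}$. We call $\mathfrak p$ *thin* if it contains a set $\{|t-\theta(s)|\le1/s\}$ with $\theta$ subanalytic, and *thick* otherwise. Until the end of Section 2.4 we fix a thick $\mathfrak p$. It contains one band of every decomposition (S1).

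Let $\mathbb F$ be the set of complex subanalytic functions, two of them being identified when they agree on a member of $\mathfrak p$. It is a field with derivation $f'=\partial_tf$, and its real elements are totally ordered. It is algebraically closed, since a root of a polynomial can be chosen semialgebraically in the coefficients. Every bounded germ has a limit in $\mathbb C$ along $\mathfrak p$.

We write $f\preceq g$ if $|f|\le C|g|$ for some constant $C$, and $f\prec g$ if $g\ne0$ and $\lim f/g=0$. We write $f\asymp g$ if $f\preceq g\preceq f$. For any $f,g$, either $f\prec g$ or $g\preceq f$.

**Definition 2.** A germ $f$ is *slow* if $f\preceq g'/g$ for some $g\ne0$, and *fast* otherwise. It is *negligible* if $f\prec\phi$ for some slow $\phi$.

The slow germs and the negligible germs are each stable under sums, conjugation and multiplication by bounded germs. If $r$ is fast, then $f'\prec rf$ for all $f\ne0$. The derivative of a bounded germ is negligible: if $\epsilon=f-\lim f\ne0$, then $f'=\epsilon\cdot(\epsilon'/\epsilon)$.

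**Lemma 2.**

1. *Slow germs are $\preceq s$. In particular, fast germs exist.*
2. *If $f$ is negligible, there are a band $\mathcal U\in\mathfrak p$ and a constant $C$ such that $\int_\Delta|f(t,s)|\,dt\le C$ for every interval $\Delta$ with $\Delta\times\{s\}\subset\mathcal U$.*
3. *Every real germ has, on a band in $\mathfrak p$, a primitive in $t$ of the form $g(t,s)+\gamma(s)\log|t-\theta(s)|$ with $g,\gamma,\theta$ subanalytic.*

*Proof.* Applying (S3) to the real and imaginary parts of $g\ne0$ gives $g'/g\preceq1/y$. Since $\mathfrak p$ is thick, $y>1/s$. This proves item 1.

If $0\ne f\prec g'/g$, prepare $|f|$ together with $g$. Then $|f|\asymp c(s)y^{r-1}$ with $c>0$ and $cy^r\prec1$. If $r\ne0$, the primitive $cy^r/r$ is bounded. If $r=0$, then $c(s)=O(s^{-\eta})$ for some $\eta>0$ by (S2), while $\int_\Delta dt/y\le\log(1+s)$. This proves item 2.

For item 3 we follow [15]. Put $z=y^{1/p}$, $X=b_1z$ and $Y=b_2/z$. Then
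$$f\,dt=\tilde c(s)z^mU(a,X,Y)\,dz/z,\qquad m\in\mathbb Z,$$
and $U$ is analytic at the limit of $(a,X,Y)$.

If $\lim X\ne0$, this form is a function of $s$ times $X^{m-1}U(a,X,b_1b_2/X)\,dX$. The latter has a primitive analytic in $(a,b_1b_2,X)$ near the limit point, hence subanalytic on a member of $\mathfrak p$. The case $\lim Y\ne0$ is symmetric.

If both limits vanish, expand $U=\sum U_{ll'}(a)X^lY^{l'}$ and integrate term by term. The terms with $m+l-l'\ne0$ are divided by that integer, so their series still converges near the limit point. The remaining terms add up to a subanalytic function of $s$ times $dz/z$. ∎

### 2.4 Diagonalization

We begin with scalar operators in $\mathbb F[\partial]$, where $\partial f=f\partial+f'$. Fix $\omega\in\mathbb F$ and a fast $r$, and put $X=r^{-1}(\partial-\omega)$. The *size* of $P=\sum b_lX^l$ at $(\omega,r)$ is $|P|=\max|b_l|$. We write $P\sim\tilde P$ if $|P-\tilde P|\prec|P|$.

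Every $P\ne0$ satisfies $P\sim c\,q(X)$ for some $c\in\mathbb F$ and a unique monic $q\in\mathbb C[x]$, which we call the *reduction* of $P$. Since $Xf=fX+f'/r$ and $f'/r\prec f$ for $f\neq0$, we have
$$P_1P_2\sim c_1c_2\,(q_1q_2)(X).$$
So sizes are multiplicative up to $\asymp$, and factors commute up to $\sim$. Replacing $\omega$ by $\omega+\eta$ with $\eta\preceq r$ preserves sizes up to $\asymp$ and turns $q(x)$ into $q(x+\lim\eta/r)$.

**Lemma 3.** *For every monic $L\in\mathbb F[\partial]$ of order $2d$ there are $\omega_1,\dots,\omega_{2d}\in\mathbb F$ such that $L\sim\prod_a(\partial-\omega_a)$ at every pair $(\omega,r)$ with $r$ fast.*

*Proof.* Write $L=\sum c_l(\partial-\omega)^l$ and $p_\omega(z)=\sum c_lz^l=\prod_a(z-z_a)$. At $(\omega,r)$ we have
$$L\sim\sum c_lr^lX^l\sim\prod_a(\partial-\omega-z_a).\tag{5}$$
Hence the reduction of $L$ is $\prod_{z_a\preceq r}(x-\lim z_a/r)$.

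A *ball* is a set $\mathcal B(\omega,r)=\{\eta:\eta-\omega\prec r\}$ with $r$ fast. Its *weight* is the number of roots $z_a\prec r$, that is, the multiplicity of $0$ in the reduction. The weight does not depend on the choice of centre, and so it is monotone under inclusion. The weight of $\mathcal B(\omega+\zeta r,r)$ is the multiplicity of $\zeta\in\mathbb C$ in the reduction at $(\omega,r)$. We also regard $\mathbb F$ as a ball of infinite radius and weight $2d$.

We prove the following by induction on $m$:

*A ball $\mathcal B$ of weight $m$ contains a list of $m$ points, repetitions allowed, such that the weight of every ball $\mathcal B'\subset\mathcal B$ is the number of listed points in $\mathcal B'$.*

For $m=0$ this is monotonicity. Let $m\ge1$.

*Step 1: the centre can be chosen so that $c_{m-1}/c_m$ is slow.* If $\mathcal B=\mathbb F$, replacing $\omega$ by $\omega-c_{m-1}/m$ makes $c_{m-1}$ vanish.

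Otherwise $c_lr^l\preceq c_mr^m$ for all $l$, with $\prec$ for $l<m$. The reduction of the polynomial $p_\omega^{(m-1)}(rx)$ then vanishes at $0$, so $p_\omega^{(m-1)}$ has a root $\eta\prec r$. Define $R_0=1$ and $R_{l+1}=R_l'+\eta R_l$. By induction, $R_l\preceq r^l$ and $r^{1-l}(R_l-\eta^l)$ is slow. Leibniz's rule gives the new coefficient at the centre $\omega+\eta$:
$$\tilde c_{m-1}=\sum_{l\ge m-1}\binom l{m-1}c_lR_{l-m+1}=\sum_{l\ge m}\binom l{m-1}c_l\big(R_{l-m+1}-\eta^{l-m+1}\big).$$
Since $c_lr^{l-m}\preceq c_m$, the ratio $\tilde c_{m-1}/c_m$ is slow. Moreover $\tilde c_mr^m\asymp|L|\asymp c_mr^m$. We rename the new centre $\omega$.

*Step 2: construction of the list.* Let $\varrho$ be the largest modulus of the $m$ roots $z_a\prec r$. If $\varrho$ is slow, list $\omega$ with multiplicity $m$.

If $\varrho$ is fast, the reduction at $(\omega,\varrho)$ has degree $m$ and is not $x^m$. By Step 1 it has no term in $x^{m-1}$, so each of its roots has multiplicity less than $m$. The disjoint balls $\mathcal B_\zeta=\mathcal B(\omega+\zeta\varrho,\varrho)$, $\zeta\in\mathbb C$, thus have weights less than $m$, with sum $m$. We join the lists that the induction hypothesis provides for them.

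In both cases every listed point differs from $\omega$ by a germ $\preceq\varrho$.

*Step 3: verification.* Let $\mathcal B'=\mathcal B(\omega+w,\tilde r)\subset\mathcal B$. If $w\preceq\varrho$ and $\tilde r\preceq\varrho$, then $\varrho$ is fast and $\mathcal B'$ lies in some $\mathcal B_\zeta$, so the count is correct. Otherwise there are two cases.

- If $w\prec\tilde r$, then $\varrho\prec\tilde r$. The ball $\mathcal B'$ has weight $m$ and contains the whole list.
- If $\tilde r\preceq w$, then $w$ is fast and $\varrho\prec w\prec r$. The reduction at $(\omega,w)$ is $x^m$. So $\mathcal B(\omega+w,w)$, which contains $\mathcal B'$, has weight $0$. It contains no listed point.

This completes the induction.

Let $\omega_1,\dots,\omega_{2d}$ be the list for $\mathbb F$, and fix any $\omega$. For fast $w$, the weight of $\mathcal B(\omega+w,w)$ counts both the roots with $\lim z_a/w=1$ and the listed points with $\lim(\omega_a-\omega)/w=1$. After renumbering, $z_a$ and $\omega_a-\omega$ therefore have ratio tending to $1$, or are both slow. In either case $\partial-\omega-z_a\sim\partial-\omega_a$ at $(\omega,r)$, and (5) concludes the proof. ∎

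For $G\in GL_{2d}(\mathbb F)$, the substitution $x=Gz$ turns the system $x'=Ax$ into $z'=A_Gz$, where
$$A_G=G^{-1}AG-G^{-1}G'.$$
A matrix is called bounded, slow or negligible if all its entries are.

**Lemma 4.** *For every $2d\times2d$ matrix $A$ over $\mathbb F$ there is $G$ such that $A_G$ is the sum of a diagonal matrix and a negligible matrix.*

*Proof.* Over a differential field of characteristic zero containing a non-constant element, every system is equivalent to a monic scalar equation $Lu=0$. This is the cyclic vector theorem [17, Chapter 2]. Apply Lemma 3 to $L$.

Changing the $\omega_a$ by slow germs does not affect the conclusion of that lemma. So, after grouping and renumbering,
$$L\sim\prod_aD_a^{m_a},\qquad D_a=\partial-\omega_a,$$
where $\omega_a-\omega_b$ is fast for $a\ne b$. Fixing an order of the factors, put
$$E_{al}=D_a^l\prod_{b\ne a}D_b^{m_b}\qquad(0\le l\le m_a).$$

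*Step 1: a basis.* Let $r$ be fast, with $r\preceq\omega_a-\omega_b$ for all $a\ne b$. Consider $P=\sum_b\sum_{l<m_b}c_{bl}E_{bl}$ with coefficients not all zero. Let $\gamma=\max|c_{bl}r^{l-m_b}|$, and suppose that the maximum is attained with $b=a$. We claim that
$$|P|\asymp\gamma|L|\quad\text{at }(\omega_a,r).\tag{6}$$

Indeed, $D_b^{m_b-l}E_{bl}\sim L$. So the terms with $r\prec\omega_b-\omega_a$ have size $\prec\gamma|L|$. For the other indices $b$, the numbers $\zeta_b=\lim(\omega_b-\omega_a)/r$ are distinct. If $L\sim c\,q(X)$, the coefficients of $(\gamma c)^{-1}P$ tend to those of
$$q(x)\sum_{b,l}\frac{\lim(c_{bl}r^{l-m_b}/\gamma)}{(x-\zeta_b)^{m_b-l}},$$
where $b$ runs over these other indices. This polynomial is nonzero by uniqueness of partial fractions, which proves (6). In particular, the $E_{bl}$ with $l<m_b$ form a basis of the operators of order less than $2d$.

*Step 2: a slow error.* Expand $P=E_{a,m_a}-L$ in this basis. Since $|P|\prec|L|$ at every pair, (6) gives $|c_{bl}|^{1/(m_b-l)}\prec r$ for all $r$ as in Step 1. Hence $|c_{bl}|^{1/(m_b-l)}$ is slow. Otherwise we could take for $r$ the smallest of this germ and the moduli of the differences of distinct centres, and obtain a contradiction.

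Choose a slow $\phi>0$ dominating all these germs, for all $a$. Take as new unknowns $z_{al}=\phi^{m_a-l}E_{al}u$ with $l<m_a$. Then
$$z_{al}'=\Big(\omega_a+(m_a-l)\frac{\phi'}{\phi}\Big)z_{al}+\phi\,z_{a,l+1},$$
where $z_{a,m_a}$ stands for $(E_{a,m_a}-L)u$. By the choice of $\phi$, this is a combination of the unknowns with bounded coefficients. The matrix of the system is now $\Lambda+R$, with $R$ slow and $\Lambda$ diagonal. Each difference $\Lambda_a-\Lambda_b$ of diagonal entries is zero or fast.

*Step 3: a negligible error.* Put $Y_{ab}=-R_{ab}/(\Lambda_a-\Lambda_b)$ if $\Lambda_a\ne\Lambda_b$, and $Y_{ab}=0$ otherwise. Then $Y\prec1$. Enlarge the slow germ $\phi$ so that it dominates $R$ and the logarithmic derivatives of the nonzero entries of $Y$. The substitution $I+Y$ gives the matrix
$$\Lambda+(I+Y)^{-1}\big([\Lambda,Y]+R+RY-Y'\big)=\Lambda+\phi R_0+R_1,$$
where $R_0$ is a constant complex matrix commuting with $\Lambda$, and $R_1\prec\phi$.

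A constant substitution commuting with $\Lambda$ makes $R_0$ upper triangular. Finally apply $\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^{2d})$, where $\epsilon=(s^{-1}+\|R_1\|/\phi)^{1/(2d)}\prec1$. The off-diagonal entry $(a,b)$ is multiplied by $\epsilon^{b-a}$, and so becomes $\preceq\epsilon\phi$. ∎

The substitution just constructed ignores the invariant Hermitian form. We now restore the form without enlarging the error.

**Proposition 2.** *Let $S=S^*=S^{-1}$ be constant and let $A^*S+SA=0$. There is $G\in GL_{2d}(\mathbb F)$ such that:*

- *$S_0=G^*SG$ is a direct sum of blocks $(\pm1)$ and $\begin{pmatrix}0&1\\1&0\end{pmatrix}$;*
- *$A_G=\Lambda+R$, with $R$ negligible, $\Lambda$ diagonal and $\Lambda^*S_0+S_0\Lambda=0$.*

*Proof.* Start from $A_G=\Lambda+R$ as in Lemma 4. The invertible Hermitian matrix $\Gamma=G^*SG$ satisfies
$$\Gamma'+A_G^*\Gamma+\Gamma A_G=0.\tag{7}$$
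In this proof, $\equiv$ denotes equality modulo negligible terms. Call a matrix $P$ *admissible* if $P$ and $P^{-1}$ are bounded and $\Lambda P\equiv P\Lambda$. Then $P'\equiv0$, so $A_{GP}\equiv\Lambda$. We first show that admissible substitutions reduce $\Gamma$ to a matrix with exactly one nonzero entry in each row.

Let $\gamma=\max|\Gamma_{ab}|$, $B=\Gamma/\gamma$ and $M=\Lambda+\frac{\gamma'}{2\gamma}I$. Since $B$ is bounded, (7) gives
$$M^*B+BM\equiv0.\tag{8}$$
If some $B_{aa}\asymp1$, take $\{a\}$ as the pivot set. Otherwise take a pair $\{a,b\}$ with $|B_{ab}|=1$. Split the matrices into blocks, the first of which corresponds to the pivot set. In both cases $B_{11}^{-1}$ is bounded.

From (8) we get $M_1B_{11}^{-1}\equiv-B_{11}^{-1}M_1^*$ and $M_1^*B_{12}\equiv-B_{12}M_2$. Hence $Y=B_{11}^{-1}B_{12}$ satisfies $M_1Y\equiv YM_2$. The matrix $\begin{pmatrix}I&-Y\\0&I\end{pmatrix}$ is therefore admissible, and it splits off the pivot block.

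For a pivot pair we also remove the diagonal entries. Put $\kappa=(1+\sqrt{1-B_{aa}B_{bb}})^{-1}$, and replace the basis vectors $e_a,e_b$ by the isotropic vectors
$$e_a-\kappa B_{aa}B_{ba}e_b,\qquad e_b-\kappa B_{bb}B_{ab}e_a.$$
This substitution tends to the identity. By (8), $\bar M_a+M_b\equiv0$, so $(M_a-M_b)B_{aa}\equiv(M_a+\bar M_a)B_{aa}\equiv0$. Likewise $(M_a-M_b)B_{bb}\equiv0$. Thus the substitution is admissible.

The complementary blocks of $\Gamma$ and $A_G$ again satisfy (7), and induction on the size finishes the reduction.

Now $\Gamma_{ab}\ne0$ exactly when $b=\bar a$, for an involution $a\mapsto\bar a$ of the indices. Choose a diagonal matrix $D$ with $|D_a|=|D_{\bar a}|=|\Gamma_{a\bar a}|^{-1/2}$ such that $S_0=D^*\Gamma D$ has the required form, up to the order of the indices. Let $\tilde A=A_{GD}$.

For $a\ne b$, the entry $\tilde A_{ab}=R_{ab}D_b/D_a$ is negligible if $|D_b|\le|D_a|$. Equation (7) now reads $\tilde A^*S_0+S_0\tilde A=0$. It gives $|\tilde A_{ab}|=|\tilde A_{\bar b\bar a}|$, so the other off-diagonal entries are negligible as well. The same equation holds for the diagonal part of $\tilde A$, which we take as the new $\Lambda$. ∎

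### 2.5 The expansion

**Proposition 3.** *Let $\mathcal H(t,s)$ be a subanalytic Hermitian $2d\times2d$ matrix on $\Omega$ with $\|\mathcal H\|\le Cs$. Then $\rho(\mathcal H(\cdot,s),[0,1])$ is a power-log sum plus $O(1)$.*

*Proof.* By Lemma 1, an interval of length at most $2/s$ has rotation number $O(1)$.

We claim that every ultrafilter $\mathfrak p$ as in Section 2.3 contains a set $\mathcal U_{\mathfrak p}$ such that
$$\rho(\mathcal H(\cdot,s),[t_0,t_1])=F(t_1,s)-F(t_0,s)+O(1)\tag{9}$$
uniformly for $[t_0,t_1]\times\{s\}\subset\mathcal U_{\mathfrak p}$, where $F$ has the form given in Lemma 2(3). If $\mathfrak p$ is thin, we take $F=0$.

Let $\mathfrak p$ be thick. Apply Proposition 2 to $A=iS\mathcal H$ and put $\epsilon=\|R\|$. Choose a band in $\mathfrak p$ on which all the functions involved are analytic and all the identities hold. We also require that each $\operatorname{Re}\Lambda_a$ has constant sign there, and that Lemma 2(2) applies to $\epsilon$.

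The involutions $S_0$ and $S$ have the same signature, so $S_0=V^*SV$ for a constant unitary $V$. Then $GV^*$ takes values in $U(S)$. The function $\operatorname{Im}\chi(GV^*)$ is subanalytic, and after shrinking the band it is positive, negative or zero throughout. The path $t\mapsto GV^*$ then has rotation number at most $\pi$ in modulus. By Lemma 1(1), up to $O(1)$ we may compute the rotation number of $z'=(\Lambda+R)z$ with respect to $S_0$.

By Lemma 1(2), this number lies between those of the two systems $z'=(\Lambda\pm i\epsilon S_0)z$. These systems split along the blocks of $S_0$. A block $(\pm1)$ with index $a$ contributes $(S_0)_{aa}\int\operatorname{Im}\Lambda_a\,dt+O(1)$.

On a block of size two, $\Lambda=\operatorname{diag}(\Lambda_a,-\overline{\Lambda_a})$. The scalar part $i\operatorname{Im}\Lambda_a$ does not affect $\chi$, and we drop it. With $\beta=\operatorname{Re}\Lambda_a$, the system in an eigenbasis of $S_0$ has matrix
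$$\begin{pmatrix}\pm i\epsilon&\beta\\ \beta&\mp i\epsilon\end{pmatrix}.$$
Its fundamental solution satisfies $\Phi_{22}=\overline{\Phi_{11}}$, $\Phi_{21}=\overline{\Phi_{12}}$ and $|\Phi_{12}|<|\Phi_{11}|$. Up to $\pi$, its rotation number is therefore twice the increment of $\vartheta=\arg(\Phi_{11}+\Phi_{12})$, and
$$\vartheta'=\pm\epsilon-\beta\sin2\vartheta.$$
Since $\beta$ has constant sign, $\vartheta'\le\epsilon$ while $\vartheta$ is in one half of an interval $[m\pi,(m+1)\pi]$, and $\vartheta'\ge-\epsilon$ while it is in the other half. Crossing such an interval in either direction thus uses at least $\pi/2$ of $\int\epsilon\,dt$. Hence the block contributes $O(1)$.

Applying Lemma 2(3) to $\sum_a(S_0)_{aa}\operatorname{Im}\Lambda_a$ now proves (9).

Finitely many of the sets $\mathcal U_{\mathfrak p}$ cover $\Omega\cap\{s>s_0\}$ for some $s_0$. Otherwise their complements and the sets $\{s>s_0\}$ would have the finite intersection property. They would then lie in an ultrafilter $\mathfrak p$, which would not contain its own $\mathcal U_{\mathfrak p}$.

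Apply (S1) to this finite cover. For each $a$, either $\theta_{a+1}-\theta_a\le2/s$ for all large $s$, or (9) applies to $[\theta_a+1/s,\theta_{a+1}-1/s]$ for all large $s$. The rest of $[0,1]$ is a union of boundedly many intervals of length at most $2/s$. By Lemma 1(1),
$$\rho(\mathcal H(\cdot,s),[0,1])=g(s)+\sum_l\gamma_l(s)\log w_l(s)+O(1),$$
with finitely many subanalytic functions $g,\gamma_l$ and $w_l>0$. By (S2), $\log w_l$ is a rational multiple of $\log s$ plus a bounded convergent Puiseux series. Expanding and discarding the bounded terms leaves a power-log sum. ∎

*Proof of Theorem 1.* If all the $A_j$ vanish, analyticity gives $Z_t^*JZ_\tau=0$ for $t,\tau$ in the same piece. The blocks of $T$ between different pieces have rank at most $2d$, so $T$ has finite rank.

Otherwise, apply Lemma 1(3) to $\sqrt s\,Z$ and Proposition 3 to $\mathcal H=sJ^*ZZ^*J$. This shows that $N_+$ is a power-log sum plus $O(1)$. By Proposition 1 that sum is $\frac1\pi(\xi_+s)^{1/j}+O(s^{1/(j+1)})$, so it has the form (3).

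Suppose that $\xi_+>0$, and write $\lambda_n=\xi_+/(\pi x)^j$. We have $N_+(1/\lambda_n)<n\le N_+(s)$ for every $s>1/\lambda_n$. Hence (3) gives
$$x+g(x)=n+O(1),$$
where $g$ is a power-log sum with $g=O(x^{j/(j+1)})$ and $g'=O(x^{-1/(j+1)})$. Define $x_0=n$ and $x_{l+1}=n-g(x_l)$. Then
$$x-x_0=O(n^{j/(j+1)}),\qquad|x-x_{l+1}|\le Cn^{-1/(j+1)}|x-x_l|+C,$$
so $x=x_j+O(1)$. A finite Taylor expansion of $x_j^{-j}$ gives (4). ∎

## 3. Proof of Theorem 2

We first explain how to produce forms of type (1). Write a polynomial $k\times k$ kernel as $V(t,\tau)=X_t^*Y_\tau$ with $X,Y$ polynomial, and set $Z=\frac1{\sqrt2}\binom YX$. Then
$$Z_t^*JZ_\tau=\tfrac12\big(V(t,\tau)-V(\tau,t)^*\big).$$
On the subspace $\int_0^1Yv\,dt=0$, the form $Q$ equals $\iint_{\tau<t}\langle v(t),V(t,\tau)v(\tau)\rangle\,d\tau\,dt$.

Let $v_l$ be the $l$-fold primitive of $v$ from $0$. Consider a form $\int_0^1\langle b(t)v_l,v_m\rangle\,dt$ with $b$ polynomial and $l+m\ge1$. After $m$ integrations by parts, it is given by a polynomial Volterra kernel on a subspace of finite codimension. Any sum of such forms therefore has, up to $O(1)$, the counting function of a form (1) with polynomial $Z$. We impose finitely many boundary conditions below without further comment.

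*Item 1.* Let $B=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ for odd $j$, and $B=\operatorname{diag}(1,-1)$ for even $j$. The kernel $V=(t-\tau)^{j-1}B/(j-1)!$ satisfies $V(t,\tau)=-V(\tau,t)^*$, so it equals $Z_t^*JZ_\tau$. Its form is the Fourier multiplier $(i\omega)^{-j}B$, with eigenvalues $\pm\omega^{-j}$ for $\omega\in2\pi\mathbb Z\setminus\{0\}$. Its counting function is $s^{1/j}/\pi+O(1)$.

Now take the direct sum of the forms for $j$ and $j+1$. With $x=\lambda_n^{-1/j}$ we get $x+x^{j/(j+1)}=\pi n+O(1)$, which gives the stated formula.

*Items 2 and 3.* Identify $\mathbb R^2$ with $\mathbb C$ and put $w=v_1\in H_0^1$. For integers $p\ge1$ and $q\ge0$ let
$$Q(v)=\int_0^1\big(2t^p\operatorname{Im}(w'\bar w)+t^q|w|^2\big)dt.$$
The substitution $w=e^{ist^{p+1}/(p+1)}u$ gives
$$\|v\|^2-sQ(v)=\int_0^1\big(|u'|^2-W|u|^2\big)dt,\qquad W=s^2t^{2p}+st^q.$$
By Sturm's theorem, $N_+(s)$ is twice the number of zeros of a nonzero real solution of $u''+Wu=0$, up to $O(1)$.

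Define $t_1$ by $t_1^2W(t_1)=1$. On $[0,t_1]$, both the number of zeros and $\int\sqrt W\,dt$ are $O(1)$. On $[t_1,1]$, the Liouville transformation gives $\ddot U+(1+\psi)U=0$ in the variable $\int\sqrt W\,dt$, with
$$\|\psi\|_{L^1}=\int_{t_1}^1W^{-1/4}|(W^{-1/4})''|\,dt\le C\int_{t_1}^1\frac{dt}{t^2\sqrt W}\le C.$$
The equation for the Prüfer angle then yields
$$N_+(s)=\frac2\pi\int_0^1\sqrt{s^2t^{2p}+st^q}\,dt+O(1).$$

For $p=1$ and $q=0$ this is item 3. For $p\ge q+2$, the substitution $t=s^{-1/(2p-q)}x$ gives
$$N_+(s)=\frac{2s}{\pi(p+1)}+\frac{2s^\alpha}\pi\int_0^\infty\big(\sqrt{x^{2p}+x^q}-x^p\big)dx+O(1),\qquad\alpha=\frac{p-q-1}{2p-q}.$$
Any rational $\alpha\in(0,\frac12)$ can be written as $l/m$ with $m\ge2l+2$. Taking $p=m-l-1$ and $q=m-2l-2$ proves item 2.

For the last two items we use a consequence of Fourier series. A differential form with constant coefficients and positive leading part, on an interval of length $\ell$, has negative index $\frac\ell{2\pi}\operatorname{meas}\{\omega:\text{symbol}<0\}+O(1)$. Dots denote derivatives in $y=\log t$, and $R$ is a large constant.

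*Item 4.* Let $v=(w',u'')$ with $w\in H^1_0$ and $u\in H_0^2$, and let $Q(v)=\int_0^1(2wu-t^4w^2)\,dt$. Then
$$\|v\|^2-sQ(v)=\int_0^1\big(w'^2+u''^2+st^4w^2-2swu\big)dt.$$
Cut the interval at $t_0=Rs^{-1/12}$. On $[0,t_0]$, drop $st^4w^2$. The resulting matrix symbol is nonnegative for $|\omega|\ge s^{1/3}$, so the index there is $O(Rs^{1/4})$.

On $[t_0,1]$ we have $t^4w^2-2wu\ge-t^{-4}u^2$, with equality for $w=t^{-4}u$. With $u=t^{3/2}\varphi(y)$, the form is thus at least
$$\int\big((\ddot\varphi+2\dot\varphi+\tfrac34\varphi)^2-s\varphi^2\big)dy.$$
On the subspace $w=t^{-4}u$ it exceeds this expression by
$$\int w'^2dt\le R^{-6}s^{1/2}\int(\dot\varphi-\tfrac52\varphi)^2dy.$$
The index on $[t_0,1]$ is therefore $\frac1\pi s^{1/4}\log(1/t_0)\,(1+O(R^{-6})+o(1))$. Let $s\to\infty$ and then $R\to\infty$.

*Item 5.* Let $v=u''$ with $u\in H_0^2$, and let $Q(v)=\int_0^1(\frac54u^2-t^2u'^2)\,dt$. Cut the interval at $t_0=Rs^{-1/4}$. On $[0,t_0]$ the form $\|v\|^2-sQ(v)$ is at least $\int(u''^2-\frac54su^2)\,dt$, so its index is $O(R)$.

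On $[t_0,1]$, the substitution $u=t^{-1/2}\varphi(y)$ turns the form into
$$s\int\big(\dot\varphi^2-\varphi^2+s^{-1}t^{-4}(\ddot\varphi-2\dot\varphi+\tfrac34\varphi)^2\big)dy,\qquad0\le s^{-1}t^{-4}\le R^{-4}.$$
Its index is $\frac1\pi\log(1/t_0)(1+O(R^{-4}))+O(1)$. Hence $N_+(s)/\log s\to\frac1{4\pi}$, and Theorem 1 improves the error to $O(1)$. ∎

## 4. The second variation of an optimal control problem

The second variation along an extremal is the restriction, to a subspace of finite codimension, of a form
$$\mathcal Q(v)=-\int_0^1\langle H_tv(t),v(t)\rangle\,dt-Q(v),$$
where the symmetric matrix $H_t$ is the Hessian of the Hamiltonian with respect to the control [1, 5]. The weak Legendre condition is $H_t\le0$.

Theorem 1 describes the spectrum of $\mathcal Q$ when $H_t\equiv0$. After the usual normalization $H_t=-I$, it also describes the compact part at a regular extremal. The same proof covers the intermediate cases, in which $H_t$ has a kernel of varying dimension. Infinite Morse index caused by such a degeneration was analysed for scalar controls by Agrachev and Beschastnyi [2].

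**Theorem 3.** *Let $H_t\le0$ and $Z_t$ be piecewise analytic. Restrict $\mathcal Q$ to a closed subspace of finite codimension of $L^2([0,1],\mathbb R^k)$, with the standard scalar product. The number of its eigenvalues below $-1/s$ is a power-log sum plus $O(1)$.*

*Consequently, either the Morse index is finite, or the negative eigenvalues $-\kappa_1\le-\kappa_2\le\dots$ satisfy one of*
$$\kappa_n=(c+o(1))\,n^{-1/\alpha},\qquad\kappa_n=(c+o(1))\Big(\frac{\log n}n\Big)^{1/\alpha},\qquad\kappa_n=e^{-cn+O(1)},$$
*with $c>0$ and $\alpha\in\mathbb Q\cap(0,1]$. All three types occur.*

*Proof.* The essential spectrum of $\mathcal Q$ is nonnegative. Up to $O(1)$, the number in question is therefore the negative index of
$$\int_0^1\langle(s^{-1}I-H_t)v,v\rangle\,dt-Q(v).$$
This is the number of eigenvalues larger than $1$ of the form (1) built from $Z_t(s^{-1}I-H_t)^{-1/2}$. By Lemma 1(3) it equals $\frac1{2\pi}\rho(\mathcal H(\cdot,s),[0,1])+O(1)$, where
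$$\mathcal H(t,s)=J^*Z_t(s^{-1}I-H_t)^{-1}Z_t^*J.$$
This matrix is subanalytic and has norm $O(s)$, so Proposition 3 applies.

By Lemma 1(2) the resulting power-log sum is $O(s)$. If it is unbounded, its leading term is a positive multiple of $s^\alpha$, of $s^\alpha\log s$, or of $\log s$, with $0<\alpha\le1$. Inverting gives the three alternatives. Items 1, 4 and 5 of Theorem 2 realize them with $H_t\equiv0$. ∎

## References

1. A. A. Agrachev, *Spectrum of the second variation*, Proc. Steklov Inst. Math. 304 (2019), 26–41; arXiv:1807.10527.
2. A. Agrachev, I. Beschastnyi, *Jacobi fields in optimal control II: one-dimensional variations*, arXiv:1811.09217.
3. M. Aschenbrenner, L. van den Dries, J. van der Hoeven, *Asymptotic Differential Algebra and Model Theory of Transseries*, Princeton University Press, 2017.
4. F. V. Atkinson, *Discrete and Continuous Boundary Problems*, Academic Press, 1964.
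5. S. Baranzini, *Operators arising as second variation of optimal control problems and their spectral asymptotics*, J. Dyn. Control Syst. 29 (2023), 659–689.
6. M. Sh. Birman, M. Z. Solomyak, *Asymptotic behavior of the spectrum of weakly polar integral operators*, Izv. Akad. Nauk SSSR Ser. Mat. 34 (1970), 1142–1158.
7. J. R. Bunch, B. N. Parlett, *Direct methods for solving symmetric indefinite systems of linear equations*, SIAM J. Numer. Anal. 8 (1971), 639–655.
8. R. Cluckers, D. J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J. 156 (2011), 311–348; arXiv:0911.4373.
9. L. van den Dries, C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.
10. M. Iwano, Y. Sibuya, *Reduction of the order of a linear ordinary differential equation containing a small parameter*, Kōdai Math. Sem. Rep. 15 (1963), 1–28.
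11. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
12. K. S. Kedlaya, *$p$-adic Differential Equations*, Cambridge University Press, 2010.
13. K. S. Kedlaya, *Good formal structures for flat meromorphic connections, II: excellent schemes*, J. Amer. Math. Soc. 24 (2011), 183–229.
14. J.-M. Lion, J.-P. Rolin, *Théorème de préparation pour les fonctions logarithmico-exponentielles*, Ann. Inst. Fourier 47 (1997), 859–884.
15. J.-M. Lion, J.-P. Rolin, *Intégration des fonctions sous-analytiques et volumes des sous-ensembles sous-analytiques*, Ann. Inst. Fourier 48 (1998), 755–767.
16. A. Parusiński, *Lipschitz stratification of subanalytic sets*, Ann. Sci. École Norm. Sup. 27 (1994), 661–696.
17. M. van der Put, M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.

Statements quoted from [1], [5] and [8] refer to their arXiv versions.
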